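\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\eps}{\epsilon}
\newcommand{\OV}{\epsilon_{\rm OV}}
\newcommand{\LC}{\epsilon_{\rm LC}}
\newcommand{\UC}{\epsilon_{\rm UC}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\T}{^{\rm T}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Gaussian process learning curves: A short route to the large noise limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sollich and Halees expressed the error of Gaussian process regression in the eigenbasis of the covariance function, and obtained two approximate learning curves, LC and UC, that are exact in the limit of large noise. We give a short proof of this result for any summable eigenvalue spectrum. One linear identity, used twice, writes the learning curve as its limiting value plus a non-negative remainder that is bounded by a variance. We then give rigorous counterparts of the heuristics behind the two approximations. In particular, UC is an upper bound in homogeneous scenarios when the number of examples is Poisson distributed. We close with short proofs of the accompanying results on bounds that use only the eigenvalues.
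\end{abstract}

\section{Introduction: Learning curves}

A Gaussian process gives its predictions and their uncertainty in closed form. It is much harder to say how the uncertainty falls with the amount of data, because this requires the average of the inverse of a random matrix. \citet{SH}, continuing \citet{S}, approached the problem through the eigenvalues of the covariance function. Their paper has no numbered theorems. We take as its main result the one with which its abstract and conclusion begin: an exact spectral formula for the error, and two approximations built on it that are exact when the noise is large.

The original argument for exactness estimates the fluctuations of individual entries of an infinite matrix. Complete proofs for bounded covariance functions are given by \citet{LG} and, much more briefly, by a lemma of \citet{MR}. Our aim is a simpler proof that also dispenses with boundedness. It is contained entirely in Sec.~\ref{sec:main} and is compared with its predecessors in Sec.~\ref{sec:compare}. The later sections treat low noise and the other results of Sollich and Halees, and are not needed for the main proof.

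The setting is as follows. An unknown function is drawn from a zero mean Gaussian process with covariance function $C(x,x')$. It is observed at inputs $D=(x_1,\ldots,x_n)$, drawn independently from an arbitrary distribution, with independent Gaussian noise of variance $\sigma^2>0$. The posterior variance at a test input $x$ is
\begin{equation}
\eps(x,D)=C(x,x)-k(x)\T K^{-1}k(x),
\label{post}
\end{equation}
where $K_{lm}=C(x_l,x_m)+\sigma^2\delta_{lm}$ and $k(x)_l=C(x_l,x)$. With angular brackets denoting averages, the generalization error is $\eps(D)=\av{\eps(x,D)}_x$ and the learning curve is $\eps(n)=\av{\eps(D)}_D$. Test and training inputs have the same distribution.

We assume only a pointwise Mercer expansion
\[
C(x,x')=\sum_i\lambda_i\phi_i(x)\phi_i(x'),\qquad
\av{\phi_i(x)\phi_j(x)}_x=\delta_{ij},
\]
with $\lambda_1\ge\lambda_2\ge\ldots\ge0$ and finite mean prior variance $T=\sum_i\lambda_i$. We put $\Lambda={\rm diag}(\lambda_i)$ and $\Psi_{li}=\phi_i(x_l)$. Infinite matrices act on square-summable sequences, with norm $|\cdot|$ and unit vectors $e_i$. Inequalities between symmetric matrices refer to their quadratic forms.

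\section{The approximations and their large noise limit}
\label{sec:main}

The approximations are all values of one decreasing function,
\[
F(s)=\tr(\Lambda^{-1}+sI)^{-1}=\sum_i\frac{\lambda_i}{1+s\lambda_i},\qquad s\ge0 .
\]
With $t=n/\sigma^2$, the bound of \citet{OV} is $\OV=F(t)$. The `lower continuous' and `upper continuous' approximations are defined by
\begin{equation}
\LC=F\Big(\frac{n}{\sigma^2+\LC}\Big),\qquad
\UC=F\Big(\frac{n'}{\sigma^2}\Big),\quad
n'+\sum_i\ln\Big(1+\frac{n'\lambda_i}{\sigma^2}\Big)=n .
\label{defs}
\end{equation}
Here is the result of Sollich and Halees, with explicit error bounds added.

\medskip\noindent{\bf Theorem.}
{\em
\begin{itemize}
\item[(a)] For every training set, $\eps(D)=\tr(\Lambda^{-1}+\sigma^{-2}\Psi\T\Psi)^{-1}$. To allow for vanishing or infinitely many eigenvalues, this is read as $\tr\Lambda(I+\sigma^{-2}\Lambda^{1/2}\Psi\T\Psi\Lambda^{1/2})^{-1}$.
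\item[(b)] One has $\eps(n)\ge\OV$. If $C(x,x)\le c$ for all $x$, then also $\eps(n)\le(1+c/\sigma^2)\,\OV$.
\item[(c)] Eqs.~(\ref{defs}) have unique non-negative solutions, and
\[
\OV\le\LC\le\UC\le(1+T/\sigma^2)\,\OV .
\]
\item[(d)] As $\sigma^2\to\infty$ at fixed $t>0$, all of $\eps(n)$, $\LC$ and $\UC$ tend to $F(t)$, whether or not $C(x,x)$ is bounded.
\end{itemize}
}

For (a), let $u(x)$ be the vector with entries $\sqrt{\lambda_i}\,\phi_i(x)$, so that $C(x,x')=u(x)\T u(x')$ and $\av{uu\T}=\Lambda$. Let $U=\Lambda^{1/2}\Psi\T$ be the matrix with columns $u_l=u(x_l)$, and set
\[
A=I+\sigma^{-2}UU\T,\qquad R=A^{-1},\qquad\mbox{so that}\quad 0\le R\le I .
\]
Since $K=\sigma^2I+U\T U$, we have $AU=\sigma^{-2}UK$ and hence $A(I-UK^{-1}U\T)=I$. As $k(x)=U\T u(x)$, eq.~(\ref{post}) says that $\eps(x,D)=u(x)\T Ru(x)$. The average over $x$ is $\eps(D)=\tr\Lambda R=\sum_i\lambda_iR_{ii}$, which is (a).

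For (b), split the $i$-th column of $A$ into its mean and its fluctuation:
\[
Ae_i=m_ie_i+z_i,\qquad m_i=1+t\lambda_i,\qquad
z_i=\sigma^{-2}\sum_{l=1}^n(u_lu_l\T-\Lambda)e_i .
\]
Multiplying by $R$ gives the identity on which the proof rests,
\begin{equation}
m_iRe_i=e_i-Rz_i .
\label{key}
\end{equation}
Use it twice, with the symmetry of $R$:
\[
m_i^2R_{ii}=m_i-z_i\T(m_iRe_i)=m_i-z_i\T e_i+z_i\T Rz_i .
\]
The term $z_i\T e_i$ has mean zero. Averaging and summing over $i$ with weights $\lambda_i/m_i^2$, we obtain
\begin{equation}
\boxed{\ \eps(n)=\OV+\sum_i\frac{\lambda_i}{m_i^2}\av{z_i\T Rz_i}\ }
\label{exact}
\end{equation}
The lower bound follows from $R\ge0$. The upper bound follows from $R\le I$, because the variances of the $n$ independent terms of $z_i$ add:
\[
\av{z_i\T Rz_i}\le\av{|z_i|^2}\le\frac{n}{\sigma^4}\av{|u|^2(u\T e_i)^2}
\le\frac{nc\lambda_i}{\sigma^4}\le\frac{c}{\sigma^2}\,m_i .
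\]

For (c), note that $\OV$, $\LC$ and $\UC$ are the values of $F$ at the respective roots $s\ge0$ of
\begin{equation}
\sigma^2s=n,\qquad \sigma^2s+sF(s)=n,\qquad \sigma^2s+\int_0^sF(r)\,dr=n .
\label{roots}
\end{equation}
The function $sF(s)$ is non-decreasing, term by term. Each left hand side therefore increases strictly and continuously from $0$ to $\infty$, and each root is unique. Because $0\le sF(s)\le\int_0^sF\le sT$, the roots come in decreasing order and none is below $s_*=n/(\sigma^2+T)$. Applying $F$, and using $s_*F(s_*)\le tF(t)$, gives (c).

For bounded $C(x,x)$, part (d) is now immediate. In general it remains to treat $\eps(n)$. By (\ref{key}), $|R_{ii}-1/m_i|\le|z_i|$. The vector $z_i/t$ is the centred sample mean of $n\to\infty$ independent copies of $\xi=uu\T e_i$, and $\av{|\xi|}\le T$. Thus $\av{|z_i|}\to0$ by the law of large numbers.\footnote{In full: split $\xi$ according to whether $|\xi|\le b$. Bound the first part by its variance and the second by the triangle inequality. This gives $\av{|z_i|}/t\le b/\sqrt n+2\av{|\xi|\,1_{|\xi|>b}}$. Let $n\to\infty$ and then $b\to\infty$.} Hence $\av{R_{ii}}\to1/m_i$ for each $i$. Since $0\le R_{ii}\le1$ and the $\lambda_i$ are summable, $\eps(n)=\sum_i\lambda_i\av{R_{ii}}\to F(t)$. This completes the proof.

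\section{Comparisons with earlier proofs}
\label{sec:compare}

Part (a) is the Woodbury calculation of \citet{SH}, arranged so that only bounded operators occur, and (c) is elementary. The substance of the theorem is the passage from the random matrix $R$ to the inverse of $\av{A}$. Sollich and Halees justify it by noting that each entry of $\sigma^{-2}\Psi\T\Psi$ fluctuates by an amount of order $n^{-1/2}$. That suffices for a finite spectrum, but it does not control the combined effect of infinitely many entries.

\citet[Theorems 1 and 2]{LG} closed this gap for bounded continuous covariance functions. They truncate the spectrum for the lower bound. For the upper bound they build a suboptimal predictor from a series expansion of $K^{-1}$ and find the limit of each term. They also obtain the limit of $\eps(x,D)$ at a fixed $x$. This too follows from (\ref{key}): we have $Re_i\to e_i/m_i$ in mean for every $i$, and $\|R\|\le1$, so $Rv\to(I+t\Lambda)^{-1}v$ in mean for every vector $v$, including $v=u(x)$.

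The closest earlier work, and the simplest proof known to us, is Lemma~2 of \citet{MR}. With ridge parameter $\sigma^2/n$ it is exactly the pair of inequalities in (b), so these are not new. Their lower bound uses operator convexity of the inverse, which they prove separately. Their upper bound adjoins the test input to the training set by the Sherman--Morrison formula, symmetrizes over the $n+1$ inputs, rescales the enlarged sample covariance, and appeals to matrix convexity a second time. The Sherman--Morrison step needs $C(x,x)$ to be bounded. Eq.~(\ref{exact}) replaces all of these steps: the two inequalities are the two halves of $0\le R\le I$, together with the variance of a sum. The same identity (\ref{key}) also handles unbounded prior variance.

The algebra itself is familiar. Using (\ref{key}) twice gives a diagonal entry of the second order resolvent expansion, which \citet{LGZ} combined with concentration estimates to study distributed kernel regression. The simplification here comes from averaging the expansion before estimating anything. The linear term then drops out, and what remains has a definite sign.

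\section{Away from large noise}
\label{sec:low}

The theorem does not explain the particular form of eqs.~(\ref{defs}). Sollich and Halees reached them through differential equations, obtained by averaging the numerator and denominator separately in the Sherman--Morrison formula
\begin{equation}
(M+\sigma^{-2}uu\T)^{-1}=Q-\frac{Quu\T Q}{\sigma^2+u\T Qu},\qquad Q=M^{-1}.
\label{SM}
\end{equation}
We now derive each equation with a controlled error. The first calculation is a version of the leave-one-out method of random matrix theory \citep{SB}; for much finer results under concentration assumptions on the features, see \citet{CM}.

Let $Q$ be the matrix $R$ for the first $n-1$ examples, let $u=u_n$, and let $q=u\T Qu$ be the posterior variance at the last input before it is observed. Then $\av{q}=\eps(n-1)$. Put
\[
s=\frac{n}{\sigma^2+\av{q}},\qquad B=(I+s\Lambda)^{-1},\qquad
\delta=\frac{\av{q}-q}{\sigma^2+q}.
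\]
We have $I-R=\sigma^{-2}\sum_lRu_lu_l\T$, and (\ref{SM}) gives $Ru=\sigma^2Qu/(\sigma^2+q)$. All $n$ terms have the same average and $Q$ is independent of $u$, so
\[
I-\av{R}=n\av{\frac{Quu\T}{\sigma^2+q}}=s\av{Q}\Lambda+s\av{\delta\,Quu\T}.
\]
Multiply by $\Lambda B$, take the trace and use $s\Lambda B=I-B$:
\[
F(s)-\sum_i\lambda_i\frac{\av{R_{ii}}+s\lambda_i\av{Q_{ii}}}{1+s\lambda_i}
=\av{\delta\,(q-u\T BQu)} .
\]
The sum lies between $\eps(n)$ and $\eps(n-1)$, since $R\le Q$. On the right we use $|Qu|\le\sqrt q\le(\sigma^2+q)/(2\sigma)$, which bounds the modulus of the averaged quantity by $|q-\av{q}|\,[1+|Bu|/(2\sigma)]$. As $\av{|Bu|^2}\le F(s)$, the Cauchy--Schwarz inequality yields
\begin{equation}
\eps(n)-\rho\le F\Big(\frac{n}{\sigma^2+\eps(n-1)}\Big)\le\eps(n-1)+\rho,
\quad
\rho=\Big(1+\frac{\sqrt{F(s)}}{2\sigma}\Big)\sqrt{{\rm Var}\,q}.
\label{LCerr}
\end{equation}
The true learning curve thus obeys the LC equation up to a shift by one example and the error $\rho$. This is informative when the posterior variance fluctuates little; we do not claim that it always does.

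We turn to UC. \citet{S} conjectured that it is an upper bound, at least for stationary covariance functions, and \citet{SH} showed that it cannot be one for all covariance functions. Call a scenario {\em homogeneous} if
\begin{equation}
u(x)\T(I+s\Lambda)^{-1}u(x)=F(s)\qquad\mbox{for all $x$ and all $s\ge0$.}
\label{hom}
\end{equation}
This holds for stationary periodic covariance functions with uniform inputs, since the sine and cosine of each frequency share an eigenvalue. It therefore covers the two hypercube scenarios that Sollich and Halees simulated. With $L=\ln(1+T/\sigma^2)$, we show that in every homogeneous scenario
\begin{equation}
\eps(n)\le\UC(n-L)\quad(n\ge L),\qquad
\sum_{k\ge0}e^{-\nu}\frac{\nu^k}{k!}\,\eps(k)\le\UC(\nu)\quad(\nu\ge0).
\label{UCbound}
\end{equation}
To our knowledge these bounds are new.

The idea is to replace the examples by deterministic matrices one at a time, in the manner of \citet{Lind}. Take $N\ge L$ inputs and keep each independently with probability $p$, writing $\chi_l\in\{0,1\}$ for the outcome. For a fixed matrix $M\ge I+s\Lambda$ with inverse $Q$, eq.~(\ref{hom}) gives $u\T Qu\le F(s)$. Hence, by (\ref{SM}),
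\begin{equation}
\av{(M+\sigma^{-2}\chi\,uu\T)^{-1}}\le Q-QYQ\le(M+Y)^{-1},\qquad
Y=\frac{p\,\Lambda}{\sigma^2+F(s)}.
\label{replace}
\end{equation}
The last inequality holds because the difference is $QY(M+Y)^{-1}YQ\ge0$. Now define
\[
s_0=0,\quad s_{k+1}=s_k+\frac{p}{\sigma^2+F(s_k)},\qquad
M_k=I+s_k\Lambda+\sigma^{-2}\sum_{l=k+1}^N\chi_lu_lu_l\T .
\]
Applying (\ref{replace}) to example $k+1$, with the later ones held fixed, gives $\av{M_k^{-1}}\le\av{M_{k+1}^{-1}}$. The average error from the retained examples, $\tr\Lambda\av{M_0^{-1}}$, is therefore at most $\tr\Lambda M_N^{-1}=F(s_N)$.

It remains to compare $s_N$ with the third root in (\ref{roots}). Put $H(s)=\sigma^2s+\int_0^sF$ and $r_k=[\sigma^2+F(s_{k+1})]/[\sigma^2+F(s_k)]$. Since $F$ decreases,
\[
H(s_{k+1})-H(s_k)\ge p\,r_k\ge p\,(1+\ln r_k).
\]
The logarithms telescope, giving $H(s_N)\ge p(N-L)$ and so $F(s_N)\le\UC(p(N-L))$. The choice $p=1$, $N=n$ proves the first bound in (\ref{UCbound}). For the second, take $p=\nu/N$ and let $N\to\infty$. The number of retained examples becomes Poisson, and the limit is justified because $0\le\eps(k)\le T$ and $\UC$ is continuous.

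The Poisson bound is sharp. For $d$ equally likely inputs with $C(x,x')=\delta_{xx'}$, both of its sides tend to $e^{-\nu/d}$ as $\sigma^2\to0$.

\section{How much can the eigenvalues tell us?}
\label{sec:limits}

The upper bounds in (b) and (\ref{UCbound}) each assume something beyond the spectrum. Sollich and Halees showed that this is unavoidable, by solving a discrete model exactly and then concentrating its input distribution on one point. Their idea works without an exact solution. Start from any scenario and adjoin an input $x_0$ of probability $1-p$, scaling all other probabilities by $p$. Set $\phi_i(x_0)=0$ and divide the $\phi_i$ by $\sqrt p$ elsewhere. They remain orthonormal, so the spectrum is unchanged. With probability $(1-p)^n$ every training input equals $x_0$, and then $R=I$. Thus
\[
\eps(n)\ge(1-p)^n\,T .
\]
Letting $p\to0$ shows that the best upper bound depending only on $n$, $\sigma^2$ and the spectrum is the trivial one, $T$.

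Even with constant prior variance, the spectrum does not determine the learning curve. Compare $C=\delta_{xx'}$ on two equally likely points with $C=\cos(x-x')$ for uniform inputs on the circle. Both have $C(x,x)=1$ and eigenvalues $1/2,1/2$. Let $n=2$ and $\sigma^2\to0$. In the first case the error tends to $1/4$, the probability that the test input has not been seen. In the second it tends to $0$, since $u_1$ and $u_2$ almost surely span the plane.

Lower bounds in terms of the spectrum do exist. Besides $\OV$ there is the bound of \citet{P}, which Sollich and Halees extended to non-constant prior variance. For every training set, with $S=\sum_lC(x_l,x_l)$, it reads
\begin{equation}
\eps(D)\ge\min_{\eta_j\ge0,\ \eta_1+\cdots+\eta_n=S}\
\sum_{j=1}^n\frac{\lambda_j\sigma^2}{\sigma^2+\eta_j}+\sum_{j>n}\lambda_j .
\label{Pl}
\end{equation}
Their argument diagonalizes the Gram matrix and then uses a majorization inequality for orthonormal systems. App.~\ref{app:Pl} gives a proof by triangularization, which needs neither step.

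\section{Conclusion}

We have proved the spectral formula of Sollich and Halees, the ordering of their approximations and the exactness of both at large noise, assuming only a finite mean prior variance. The central step is the exact expression (\ref{exact}) for the gap between the learning curve and the OV bound. We also obtained the LC equation with an explicit error, and UC as an upper bound for homogeneous scenarios with Poisson sample size.

Two questions are left open. For fixed sample size we do not know whether the shift $L$ in (\ref{UCbound}) can be removed. Also, the accuracy of LC in low noise simulations remains an empirical finding wherever the posterior variance fluctuates strongly, since (\ref{LCerr}) then says little.

\appendix

\section{The Plaskota bound by triangularization}
\label{app:Pl}

Pad the spectrum and the vectors $u(x)$ with zeros if they have fewer than $n$ entries. By QR factorization there is an orthogonal $n\times n$ matrix $O$ such that the first $n$ rows of $UO$ form a lower triangular matrix. The $j$-th column $v_j$ of $UO$ then vanishes in all coordinates $i<j$. Moreover $\sum_jv_jv_j\T=UU\T$, so the numbers $\eta_j=|v_j|^2$ sum to $S$.

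Insert these columns in reverse order, setting $Q_j=(I+\sigma^{-2}\sum_{k>j}v_kv_k\T)^{-1}$. Then $Q_n=I$ and $Q_0=R$. The symmetric matrix $Q_j$ fixes $e_1,\ldots,e_j$, so $w=Q_jv_j$ also vanishes in coordinates $i<j$. Hence $w\T\Lambda w\le\lambda_j|w|^2$. With $q=v_j\T Q_jv_j$, the inequalities $0\le Q_j\le I$ give $|w|^2\le q\le\eta_j$. By (\ref{SM}),
\[
\tr\Lambda Q_j-\tr\Lambda Q_{j-1}=\frac{w\T\Lambda w}{\sigma^2+q}
\le\frac{\lambda_jq}{\sigma^2+q}\le\frac{\lambda_j\eta_j}{\sigma^2+\eta_j}.
\]
Summing over $j=1,\ldots,n$ gives $T-\eps(D)\le\sum_{j\le n}\lambda_j\eta_j/(\sigma^2+\eta_j)$, which implies (\ref{Pl}).

\end{document}
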